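# Culling the Factor Zoo without Investors' Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to select a conditional $k$-factor model from $K$ candidates when assets trade at bid-ask spreads and the econometrician does not see investors' information. Models are judged by their root-mean-square conditional Hansen–Jagannathan distance over $T$ dates, without a positivity constraint. We assume that spreads and conditional covariances are observed, and that conditional Sharpe ratios, factor variances and loadings are bounded. Expected returns are otherwise arbitrary, and stationarity is not required. With high probability, the selected model's distance at three times the spreads exceeds the best model's distance at the actual spreads by at most order $\sqrt{k\log(KT)/T}$, whatever the number of assets. A real-time forecast that need not be a factor model requires only twice the spreads. In the worst case, no procedure can lower either multiple. The results are statistical: the procedure's computational cost is exponential in $k$.

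Keywords: Conditional asset pricing, Hansen–Richard critique, bid-ask spreads, best subset selection, oracle inequalities

## 1 Introduction

Asset pricing theory restricts expected returns given what investors know. Researchers know less. Hansen and Richard (1987) showed why this matters: a conditional factor model can be right and still look wrong once investors' information is averaged out. Empirical work usually responds by studying unconditional moments or by choosing a few instruments to stand in for the missing information.

Bakshi, Christensen, Crosby, and Gao (2025, henceforth BCCG) face this choice when selecting factors. They define a conditional distance between a model and the stochastic discount factors (SDFs) that price assets within their bid-ask spreads. Their estimator and consistency theorem, however, concern an unconditional version, with stationary data and fixed numbers of assets and factors. A basic question is left open: Can one find the $k$ factors that best price assets *conditionally*, without knowing what investors condition on? This paper gives a sharp answer for markets in which conditional covariances are observed.

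**Main results.** Let $D_\lambda(\eta)$ be the root-mean-square conditional Hansen–Jagannathan distance of the model with loadings $\eta$ when all spreads are multiplied by $\lambda$. Let $D^\star$ be the smallest value of $D_1$ among $k$-factor models with bounded loadings. Suppose that spreads and conditional covariances are observed, and that conditional Sharpe ratios and factor variances have known bounds. We construct a $k$-factor model $\hat\eta$ and real-time expected return forecasts $p$ such that, with high probability,

$$
D_3(\hat\eta)\le D^\star+O\Big(\sqrt{\tfrac{k\log(KT)}{T}}\Big),\qquad D_2(p)^2\le (D^\star)^2+O\Big(\tfrac{k\log(KT)}{T}\Big).
$$

The number of assets does not enter. Returns need only two conditional moments, the data may be nonstationary, and every model may be misspecified. The guarantee holds even though the distances themselves cannot be estimated.

The multiples three and two are exact. With any smaller multiple of the spreads, the corresponding guarantee fails for every procedure, even if $D^\star$ is multiplied by an arbitrary constant and the remainder vanishes arbitrarily slowly. Thus, under our assumptions, hidden information does not obstruct factor selection in a frictionless market. With frictions, its worst-case cost is exactly a tripling of the spreads.

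The coefficient of one on $D^\star$ matters because factor models are misspecified. A bound of $3D^\star$ would be met by the model with no factors whenever the best model removes less than two thirds of its distance.

**Method.** We run an artificial market in which each trader believes one candidate model. Some traders may hold only portfolios that convert a rival model into their own, up to trading costs. The market-clearing price is the forecast $p$. Factors are then selected by a mixed-integer quadratic program that treats $p$ as the vector of expected returns. The main new ingredient is inequality (4) below. It places a convex function between two differences of squared distances, one taken at the actual spreads and the other with the rival's spreads tripled.

**Scope.** Observed covariances are a substantive assumption in discrete time. We show that it cannot be dropped and that it holds automatically in continuously observed diffusion markets. We use BCCG's squared-deviation criterion and their convention that the spread is paid in every period. Unlike them, we do not impose SDF positivity in discrete time, and we bound Sharpe ratios instead of gain-loss ratios. Our constants are not optimized, and the bounds are not numerically informative for a few hundred observations.

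**Related work.** Nagel and Singleton (2011), Gagliardini and Ronchetti (2020), and Antoine, Proulx, and Renault (2020) evaluate conditional models using observed state variables. Lewellen and Nagel (2006) avoid state variables by measuring betas over short windows. Like them, we rely on covariances being easier to measure than means (Merton, 1980). Luttmer (1996) develops SDF bounds with frictions, and Detzel, Novy-Marx, and Velikov (2023) compare models by net-of-cost Sharpe ratios.

Without spreads, the difference of two squared distances is affine in expected returns. Cancellations of this kind underlie Patton (2011) and Barillas and Shanken (2017). They make our zero-spread case a variant of known results on sparse regression (Rigollet and Tsybakov, 2011; Gerchinovitz, 2013). Spreads destroy the cancellation.

The closest mathematical work concerns selecting a distribution in total variation from independent samples. There the optimal multiplier on the *distance* is three for selection and two for unrestricted output (Yatracos, 1985; Bousquet, Kane, and Moran, 2019). Zou (2026), Aamand et al. (2026), and Kale, Shaeiri, and Talwar (2026) obtain optimal algorithms by applying multiplicative weights to weighted centers of the candidates. Our forecast uses the same principle, which is a form of defensive forecasting (Vovk, Takemura, and Shafer, 2005). Those papers conclude with the triangle inequality, which here would multiply the distance as well as the spreads. Inequality (4) removes the multiplier on the distance. We also borrow Catoni's (2012) device for heavy tails and the use of several learning rates at once (Koolen and van Erven, 2015).

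Section 2 presents the method and its guarantees. Section 3 shows what cannot be improved. Section 4 concludes. Appendix A treats diffusion markets and estimated covariances, and Appendix B contains the main proofs.

## 2 Methodology

Sections 2.1 and 2.2 define the problem. Section 2.3 describes the procedure, and Section 2.4 states its guarantees.

### 2.1 Information and Admissible SDFs

Dates are $t=1,\dots,T$. Investors' information is a filtration $\mathcal F_t$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. The econometrician has a filtration $\mathcal G_t\subseteq\mathcal F_t$. Excess returns $r_{t+1}\in\mathbb R^N$ and factors $f_{t+1}\in\mathbb R^K$ are $\mathcal G_{t+1}$-measurable and have finite conditional second moments. Factors need not be traded. Write

$$
\mu_t=\mathbb E_t[r_{t+1}],\qquad \Sigma_t=\operatorname{Var}_t(r_{t+1}),\qquad B_t=\operatorname{Cov}_t(r_{t+1},f_{t+1}).
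$$

We take $\Sigma_t$ to be positive definite. For expected returns $x$ and portfolios $\theta$, put

$$
\|x\|_t=(x'\Sigma_t^{-1}x)^{1/2},\qquad \sigma_t(\theta)=(\theta'\Sigma_t\theta)^{1/2}.
$$

Let $c_t\in[0,\infty)^N$ be the proportional half-spreads. As in BCCG, SDFs are scaled to have conditional mean one. Such an SDF $n_{t+1}$ is *admissible* if $|\mathbb E_t[n_{t+1}r_{t+1}]|\le c_t$. Absolute values and inequalities between vectors are componentwise.

**Assumption 1** *$\Sigma_t$, $B_t$ and $c_t$ are observed at date $t$, so they are $\mathcal G_t$-measurable.*

**Assumption 2** *For a known $h>0$, $\|\mu_t\|_t\le h$ at all dates. Each factor has conditional variance at most one.*

The quantity $\|\mu_t\|_t$ is the largest conditional Sharpe ratio before costs. Nothing else is assumed about how $\mu_t$ evolves.

### 2.2 Conditional Distance

The model with loadings $\eta$ is $y_{t+1}(\eta)=1-\eta'(f_{t+1}-\mathbb E_tf_{t+1})$. It prices the risk-free bond at every date and implies expected returns $q_t(\eta)=B_t\eta$. Its pricing errors are $\mathbb E_t[y_{t+1}(\eta)r_{t+1}]=\mu_t-q_t(\eta)$. For $\lambda\ge0$, define

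$$
d_{t,\lambda}(x)=\min_{|u|\le\lambda c_t}\|x-u\|_t. \tag{1}
$$

A mean-zero variable whose conditional covariance with returns is $x$ has conditional standard deviation at least $\|x\|_t$. The variable $x'\Sigma_t^{-1}(r_{t+1}-\mu_t)$ attains this bound. Hence $d_{t,1}(q_t(\eta)-\mu_t)$ is the conditional $L^2$ distance from $y_{t+1}(\eta)$ to the admissible set, as in Hansen and Jagannathan (1997).

For any sequence $q=(q_t)$ of expected return vectors, let

$$
D_\lambda(q)=\Big(\frac1T\sum_{t=1}^T d_{t,\lambda}(q_t-\mu_t)^2\Big)^{1/2}, \tag{2}
$$

and write $D_\lambda(\eta)=D_\lambda(q(\eta))$. Let $H$ be the set of $\eta\in[-b,b]^K$ with at most $k$ nonzero entries, where $1\le k\le K$. The benchmark is

$$
D^\star=\min_{\eta\in H}D_1(\eta).
$$

It is attained by the best subset of factors, chosen in hindsight by someone who knows every $\mu_t$.

### 2.3 Forecasting and Best Subset Selection

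**Traders.** List the $M$ elements of $H$ whose entries are multiples of $1/(kT)$. Let $q_{1,t},\dots,q_{M,t}$ be their implied expected returns. Define mean-variance utility net of trading costs by

$$
U_t(\theta;x)=2\theta'x-2c_t'|\theta|-\sigma_t(\theta)^2. \tag{3}
$$

Suppose the payoff $r_{t+1}$ trades at a price $p\in\mathbb R^N$. There are two kinds of traders.

- *Free trader $j$* maximizes $U_t(\theta;q_{j,t}-p)$ over all $\theta$.
- *Paired trader $(i,j)$* maximizes the same function subject to $|q_{j,t}-q_{i,t}-\Sigma_t\theta|\le 2c_t$.

Adding a portfolio $\theta$ to a model as a factor with unit loading changes its implied expected returns by $\Sigma_t\theta$. A paired trader therefore holds only portfolios that turn model $i$ into model $j$, up to $2c_t$.

For a trader $a$, let $\theta_{a,t}(p)$ be the unique optimal portfolio and $V_{a,t}(p)$ the optimal value. The value is convex in $p$, because it is a maximum of affine functions. Appendix B proves that, for every $p$,

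$$
\begin{aligned}
d_{t,1}(q_{j,t}-p)^2-d_{t,1}(q_{i,t}-p)^2\;&\le\; V_{(i,j),t}(p)\\
&\le\; d_{t,1}(q_{j,t}-p)^2-d_{t,3}(q_{i,t}-p)^2 .
\end{aligned}\tag{4}
$$

We use the lower bound at the forecast and the upper bound at the unknown $\mu_t$. Convexity links the two, with an error that is linear in $\mu_t$. Realized returns can control an error of that form.

**Market clearing.** Put $\kappa=1+4h^2$. Make one copy of each trader for each *stake*

$$
\gamma=\frac{2^{-\nu}}{8\kappa},\qquad \nu=0,1,\dots,\lceil\log_2(4T)\rceil .
$$

From now on $a$ indexes these copies, and $\gamma_a$ is the stake. Each starts with weight $W_{a,1}=1$. Trader $a$ is *active* at date $t$ if $\sigma_t(\theta_{a,t}(0))\le h+h/(\kappa\gamma_a)$.

**Problem 1 (Market-Clearing Forecast)**

$$
\min_{\|p\|_t\le h}\ \sum_{a\text{ active}}W_{a,t}\,\gamma_a\,V_{a,t}(p).
$$

Let $p_t$ be the solution of smallest norm, and write $\theta_{a,t}=\theta_{a,t}(p_t)$. For active traders, set

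$$
x_{a,t}=\gamma_a\theta_{a,t}'(r_{t+1}-p_t),\qquad v_{a,t}=\kappa\gamma_a^2\sigma_t(\theta_{a,t})^2.
$$

For inactive traders, set both to zero. Weights are updated by

$$
W_{a,t+1}=W_{a,t}\Big(1+x_{a,t}+\tfrac12x_{a,t}^2-\tfrac12v_{a,t}\Big). \tag{5}
$$

The weights stay positive (Lemma 3), so Problem 1 is convex. By Assumption 1 and the measurable maximum theorem, $p_t$ is $\mathcal G_t$-measurable.

**Selection.** Factors are chosen with binary variables, as in BCCG.

**Problem 2 (Conditional Best Subset Selection)**

$$
\begin{aligned}
\min_{\eta,\chi,\{u_t\}}\quad&\sum_{t=1}^T\|B_t\eta-p_t-u_t\|_t^2\\
\text{subject to}\quad&|u_t|\le c_t\ \text{ for all }t,\qquad \chi\in\{0,1\}^K,\qquad |\eta|\le b\chi,\qquad \textstyle\sum_l\chi_l\le k .
\end{aligned}
$$

Let $\hat\eta$ be a measurable choice of optimal loadings.

### 2.4 Guarantees for the Selected Model and the Forecast

For $\delta\in(0,1)$, define

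$$
L=2k\log(eK/k)+2k\log(1+2bkT)+\log(44T/\delta).
$$

The procedure does not depend on $\delta$.

**Theorem 1** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$
D_3(\hat\eta)\le D^\star+18\sqrt{\frac{\kappa L}{T}} .
$$

**Theorem 2** *Under Assumptions 1 and 2, on the same event,*

$$
D_2(p)^2\le (D^\star)^2+34\,\frac{\kappa L}{T}.
$$

For fixed $h$, $b$ and $\delta$, both remainders vanish whenever $k\log(KT)/T\to0$. Theorem 2 is an out-of-sample statement, since $p_t$ uses only data available at date $t$.

Theorem 1 concerns the realized dates, but it also has a population version. Suppose in addition that $N$ and $K$ are fixed and that $(\mu_t,\Sigma_t,B_t,c_t)$ is stationary and ergodic. Put $Q_\lambda(\eta)=\mathbb E[d_{t,\lambda}(q_t(\eta)-\mu_t)^2]^{1/2}$. The functions $D_\lambda$ are 1-Lipschitz in $\|\eta\|_1$ and $H$ is compact, so the ergodic theorem gives $D_\lambda\to Q_\lambda$ uniformly on $H$. Taking $\delta=1/T$ yields

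$$
Q_3(\hat\eta)\le\min_{\eta\in H}Q_1(\eta)+o_p(1).
$$

The proofs use the factor structure only to count the grid and bound rounding errors. Both theorems therefore also apply to selection from any list of $M$ observable forecast sequences that includes zero, with $L=2\log M+\log(44T/\delta)$. The list may contain models with time-varying loadings. The market has $O(M^2\log(4T))$ traders, which is manageable for a short list but prohibitive for all subsets of a large zoo.

## 3 Limits of Conditional Factor Selection

### 3.1 The Multiples Three and Two Are Exact

A *procedure* is any measurable, possibly randomized, function of the whole sample of returns, factors, covariances and spreads. It *attains $(\lambda,A)$* on a class of economies if, for every $\epsilon>0$,

$$
\sup\ \Pr\big(D_\lambda(\text{output})>A\,D^\star+\epsilon\big)\to0\quad\text{as }T\to\infty,
$$

where the supremum is over the class. For fixed $K,k,b,h$, Theorems 1 and 2 attain $(3,1)$ and $(2,1)$ on all economies satisfying Assumptions 1 and 2.

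**Theorem 3** *Consider economies satisfying Assumptions 1 and 2 with $h=b=k=1$ and $K\le2$. Let $0\le A<\infty$.*

*(a) If $\lambda<3$, no procedure reporting $\eta\in H$ attains $(\lambda,A)$, even on two-asset economies with i.i.d. returns and $D^\star=0$.*

*(b) If $\lambda<3$, no procedure reporting unrestricted, date-specific loadings $\eta_t\in\mathbb R^K$ attains $(\lambda,A)$, even on two-asset economies with i.i.d. returns.*

*(c) If $\lambda<2$, no procedure reporting arbitrary vectors $p_t\in\mathbb R^N$ attains $(\lambda,A)$ on the economies in (a).*

*(d) If $\lambda<3$, no procedure reporting $\eta\in H$ attains $(\lambda,A)$ on economies with $\mathcal F_t=\mathcal G_t$, i.i.d. Gaussian returns, $D^\star=0$ and $N=T^3+1$.*

Part (a) shows that a model which prices every asset within its spread at every date may be impossible to identify. Part (b) shows that giving up sparsity or constant loadings does not help in the worst case. In part (d), conditional and unconditional distances coincide. The multiple three is therefore also the exact cost of allowing arbitrarily many test assets in the unconditional problem.

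### 3.2 The Rates Are Optimal up to a Logarithm

Take zero spreads, $f_t=r_t$, and i.i.d. $N(\eta,I_K)$ returns with $\eta\in H$. Then $D^\star=0$ and $D_\lambda(\hat\eta)=\|\hat\eta-\eta\|_2$. For $K\ge4k$, every estimator of a $k$-sparse Gaussian mean has worst-case error of order at least $\sqrt{k\log(K/k)/T}$, with probability bounded away from zero (Raskutti, Wainwright, and Yu, 2011). The hardest means have nonzero entries of order $\sqrt{\log(K/k)/T}$, so they satisfy our bounds once $k\log(K/k)/T$ is small.

The same lower bound applies to $D_\lambda(p)$, because $\|T^{-1}\sum_tp_t-\eta\|_2\le D_\lambda(p)$. For fixed $h$, $b$ and $\delta$, the quantity $L$ therefore cannot be reduced by more than a factor of order $\log T$ in this range.

### 3.3 Covariances Must Be Observed

Take one asset, two factors, $k=b=1$ and no spread. Let $r_{t+1},f_{1,t+1},f_{2,t+1}$ be independent random signs. In economy $l\in\{1,2\}$, investors see at date $t$ a sign $s_t$ with

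$$
\Pr(s_t=s\mid r_{t+1},f_{t+1})=\tfrac12+\tfrac18\,s\,r_{t+1}(1+f_{l,t+1}).
$$

The triples $(s_t,r_{t+1},f_{t+1})$ are i.i.d. Then $\mu_t=s_t/4$ and $\Sigma_t=15/16$. Factor $l$ has conditional covariance $s_t/4$ with the return, and the other factor has conditional covariance zero.

Factor $l$ therefore prices the asset exactly, while the other factor leaves distance $1/\sqrt{15}$ at any loading. Returns and factors have the same law in both economies. A procedure that does not observe $B_t$ fails with probability at least one half in one of them.

## 4 Conclusion

A conditional factor model can be selected without observing investors' information, provided that covariances and spreads are observed and that Sharpe ratios, factor variances and loadings are bounded. At three times the spreads, the selected model is asymptotically as accurate as the best $k$-factor model is at the actual spreads. Forecasts outside the factor class need twice the spreads. Neither multiple can be reduced in the worst case.

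We leave open whether the forecasting step can be made efficient, and whether the guarantee extends to positivity constraints in discrete time or to costs charged on turnover.

## Appendix A Extensions

Both extensions use the lemmas of Appendix B.

### A.1 Diffusion Markets

Let time run over $[0,T]$, with $T\ge1$, and let the filtrations satisfy the usual conditions.

**Assumption 3** *Cumulative excess returns $r$ and factors $f$ are continuous, $\mathcal G$-adapted $\mathcal F$-semimartingales. We have $dr_t=\mu_t\,dt+dX_t$ for an $\mathcal F$-local martingale $X$. Moreover, $d\langle r\rangle_t=\Sigma_t\,dt$ with $\Sigma_t$ positive definite, $d\langle r,f\rangle_t=B_t\,dt$, $d\langle f_l\rangle_t\le dt$, and $\|\mu_t\|_t\le h$. The cost $c_t$, now a rate per unit of time, is $\mathcal G$-predictable.*

Quadratic covariations are determined by observed paths. Their left derivatives give $\mathcal G$-predictable versions of $\Sigma_t$ and $B_t$, whatever investors know. A model's SDF is now the stochastic exponential of the martingale part of $-\eta'f$, which is positive. By Girsanov's theorem, its pricing error is again $\mu_t-B_t\eta$.

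**Theorem 4** *Under Assumption 3, there is a $\mathcal G$-predictable forecast $p$ for which the conclusions of Theorems 1 and 2 hold, with the sums in (2) and Problem 2 replaced by integrals.*

**Proof.** Keep all $J$ traders active. Given log-weights $w\in\mathbb R^J$, let $\omega_a=e^{w_a}/\sum_{a'}e^{w_{a'}}$. Let $p_t(w)$ minimize

$$
\sum_a\omega_a\gamma_aV_{a,t}(p)+\frac{\|p\|_t^2}{\kappa T}\qquad\text{over }\|p\|_t\le h.
$$

By Lemma 2, every position has volatility at most $2(kb+h)$ and is 1-Lipschitz in $p$. The objective is strongly convex, so $p_t(w)$ is Lipschitz in $w$, in the norm $\|\cdot\|_t$, with a deterministic constant. Consider the system

$$
dw_a=\gamma_a\theta_{a,t}'(dr_t-p_t\,dt)-\tfrac12\gamma_a^2\sigma_t(\theta_{a,t})^2dt,\qquad w_a(0)=0,
$$

with $p_t=p_t(w)$ and $\theta_{a,t}=\theta_{a,t}(p_t)$. It has bounded Lipschitz coefficients with respect to time and the Brownian motion $\int\Sigma_t^{-1/2}dX_t$. Picard iteration gives a unique solution. Each iterate is built from integrals of $\mathcal G$-predictable processes against $r$ and time, so the solution is $\mathcal G$-adapted.

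The first-order condition for $p_t$ gives

$$
\sum_a\omega_a\gamma_a\theta_{a,t}'(\mu_t-p_t)\le \frac{p_t'\Sigma_t^{-1}(\mu_t-p_t)}{\kappa T}\le \frac1T.
$$

By Itô's formula, $e^{-t/T}\sum_ae^{w_a(t)}$ is a nonnegative supermartingale. So is the stochastic exponential $Z_a$ of $-\gamma_a\int\theta_{a,t}'dX_t$. By Markov's inequality and (B4), with probability at least $1-\delta$, all the $e^{w_a(T)}$ and $Z_a(T)$ are at most $2eJ/\delta\le e^L$. On this event,

$$
\gamma_a\int_0^T\theta_{a,t}'(\mu_t-p_t)\,dt-\gamma_a^2\int_0^T\sigma_t(\theta_{a,t})^2dt=w_a(T)+\log Z_a(T)\le2L.
$$

This implies the conclusion of Lemma 3 with integrals. The argument of Section B.3 then applies unchanged. ■

### A.2 Estimated Covariances

Return to discrete time. Suppose that Assumption 2 holds and spreads are observed, but the procedure uses $\mathcal G_t$-measurable estimates $\hat\Sigma_t$ and $\hat B_t$. Assume that, almost surely, $\Sigma_t\preceq\hat\Sigma_t\preceq\rho^2\Sigma_t$ and the diagonal entries of $\hat B_t'\hat\Sigma_t^{-1}\hat B_t$ are at most one. Put

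$$
\varepsilon^2=\max_{\eta\in H}\frac1T\sum_t\|(\hat B_t-B_t)\eta\|_t^2.
$$

Then, with probability at least $1-\delta$,

$$
D_3(\hat\eta)\le\rho\Big(D^\star+\varepsilon+18\sqrt{\kappa L/T}\Big)+\varepsilon .
$$

To see this, note that Lemma 3 needs $\sigma_t(\theta)^2$ only as an upper bound on $\operatorname{Var}_t(\theta'r_{t+1})$. Theorem 1 therefore holds for the forecasts $\hat B_t\eta$ and the distances $\hat d$ computed from $\hat\Sigma_t$. These satisfy $\hat d\le d\le\rho\hat d$. Replacing $\hat B_t$ by $B_t$ changes $D_\lambda$ by at most $\varepsilon$.

## Appendix B Technical Results and Proofs

### B.1 Inequalities at a Single Date

We drop time subscripts and write $d=d_1$. Let $u(x)$ be the minimizer in (1) for $\lambda=1$. Put $e(x)=x-u(x)$ and $\vartheta(x)=\Sigma^{-1}e(x)$. Then $d(x)=\|e(x)\|=\sigma(\vartheta(x))$.

**Lemma 1** *Let $x,z\in\mathbb R^N$.*

*(a) For every $\theta$, $U(\theta;x)\le d(x)^2-\|e(x)-\Sigma\theta\|^2$. Moreover, $U(\vartheta(x);x)=d(x)^2$.*

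*(b) If $|x-z-\Sigma\theta|\le\ell c$ for some $\ell\ge0$, then $U(\theta;x)\le d(x)^2-d_{1+\ell}(z)^2$.*

*(c) Some $\theta$ satisfies both $|x-z-\Sigma\theta|\le2c$ and $U(\theta;x)\ge d(x)^2-d(z)^2$.*

**Proof of Lemma 1.** (a) Since $c'|\theta|\ge\theta'u(x)$,

$$
U(\theta;x)\le2\theta'e(x)-\theta'\Sigma\theta=\|e(x)\|^2-\|e(x)-\Sigma\theta\|^2.
$$

The first-order condition for $u(x)$ is $\vartheta(x)'(u-u(x))\le0$ for all $|u|\le c$. Thus $\vartheta(x)'u(x)=c'|\vartheta(x)|$, which gives equality at $\theta=\vartheta(x)$.

(b) Let $w=x-z-\Sigma\theta$. Then $z-(u(x)-w)=e(x)-\Sigma\theta$ and $|u(x)-w|\le(1+\ell)c$. Hence $d_{1+\ell}(z)\le\|e(x)-\Sigma\theta\|$. Now apply (a).

(c) Let $\tilde x=x-e(z)$ and $\theta=\vartheta(\tilde x)$. Then $\Sigma\theta=x-e(z)-u(\tilde x)$. It follows that $x-z-\Sigma\theta=u(\tilde x)-u(z)$, which is bounded in absolute value by $2c$. By (a), $U(\theta;\tilde x)=\sigma(\theta)^2$. Therefore

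$$
U(\theta;x)=\sigma(\theta)^2+2\theta'e(z)=\|\Sigma\theta+e(z)\|^2-\|e(z)\|^2=\|x-u(\tilde x)\|^2-d(z)^2.
$$

Finally, $\|x-u(\tilde x)\|\ge d(x)$. ■

Parts (b) and (c), with $x=q_j-p$ and $z=q_i-p$, prove (4).

**Lemma 2** *Fix $p,\mu\in\mathbb R^N$. Let $\theta_j$ and $\theta_{ij}$ be the positions of free trader $j$ and paired trader $(i,j)$ at price $p$. Then*

$$
d_2(p-\mu)^2+d(q_j-p)^2\le d(q_j-\mu)^2+2\theta_j'(\mu-p), \tag{B1}
$$

$$
d_3(q_i-\mu)^2-d(q_j-\mu)^2\le d(q_i-p)^2-d(q_j-p)^2+2\theta_{ij}'(\mu-p), \tag{B2}
$$

$$
\sigma(\theta_j)=d(q_j-p),\qquad\sigma(\theta_{ij})\le d(q_i-p)+d(q_j-p). \tag{B3}
$$

*For every trader, $\sigma(\theta_a(p)-\theta_a(\tilde p))\le\|p-\tilde p\|$ and $\nabla V_a(p)=-2\theta_a(p)$.*

**Proof of Lemma 2.** We use the identity

$$
U(\theta;q_j-\mu)=U(\theta;q_j-p)-2\theta'(\mu-p).
$$

By Lemma 1(a), $\theta_j=\vartheta(q_j-p)$. So $\sigma(\theta_j)^2=U(\theta_j;q_j-p)=d(q_j-p)^2$ and $|q_j-p-\Sigma\theta_j|\le c$. Lemma 1(b), with $x=q_j-\mu$, $z=p-\mu$ and $\ell=1$, gives (B1).

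Next apply Lemma 1(b) to $\theta_{ij}$, with $x=q_j-\mu$, $z=q_i-\mu$ and $\ell=2$. The left side of (B2) is then at most $-V_{(i,j)}(p)+2\theta_{ij}'(\mu-p)$. The lower bound in (4) gives (B2).

Lemma 1(a) and the same lower bound give

$$
\|e(q_j-p)-\Sigma\theta_{ij}\|^2\le d(q_j-p)^2-V_{(i,j)}(p)\le d(q_i-p)^2.
$$

The triangle inequality completes (B3).

Finally, let $\theta$ and $\tilde\theta$ be a trader's optimal positions at $p$ and $\tilde p$. Strong concavity on the trader's convex feasible set gives

$$
U(\theta;q_j-p)\ge U(\tilde\theta;q_j-p)+\sigma(\theta-\tilde\theta)^2.
$$

Adding the inequality with the roles reversed yields $\sigma(\theta-\tilde\theta)^2\le(\theta-\tilde\theta)'(\tilde p-p)$. The Lipschitz bound follows by Cauchy–Schwarz. The vector $-2\theta_a(p)$ is a subgradient of the convex function $V_a$ and is continuous in $p$, so it is the gradient. ■

### B.2 No Trader Expects to Earn Much at the Clearing Price

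Let $J$ be the number of traders. There are at most $\log_2T+4\le4T$ stakes, so $J\le8M^2T$. Also, $M\le(eK/k)^k(1+2bkT)^k$. Since $16e<44$,

$$
\log(2eJ/\delta)\le L. \tag{B4}
$$

**Lemma 3** *Under Assumptions 1 and 2, the weights (5) are positive. With probability at least $1-\delta$, every trader $a$ satisfies*

$$
\sum_{t=1}^T\theta_{a,t}'(\mu_t-p_t)\le2\kappa\gamma_a\sum_{t=1}^T\sigma_t(\theta_{a,t})^2+\frac{2L}{\gamma_a}.
$$

*The sums include the dates on which $a$ is inactive.*

**Proof of Lemma 3.** Let $\varphi(x)=1+x+x^2/2$. Then $\varphi\ge1/2$ and $\varphi(x)\varphi(-x)=1+x^4/4\ge1$. Write $\bar x_{a,t}=\mathbb E_t[x_{a,t}]$. We proceed through three claims.

*Claim 1: $\mathbb E_t[x_{a,t}^2]\le v_{a,t}\le1/2$.*

Only active traders need checking. Since $\|\mu_t-p_t\|_t\le2h$,

$$
\mathbb E_t[x_{a,t}^2]\le\gamma_a^2(1+4h^2)\sigma_t(\theta_{a,t})^2=v_{a,t}.
$$

The Lipschitz bound of Lemma 2 gives $\sigma_t(\theta_{a,t})\le2h+h/(\kappa\gamma_a)$. Hence

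$$
v_{a,t}\le\frac{h^2}{\kappa}(2\kappa\gamma_a+1)^2\le\frac14\Big(\frac54\Big)^2<\frac12.
$$

In particular, the multiplier in (5) satisfies

$$
\varphi(x_{a,t})-\tfrac12v_{a,t}\ge\varphi(x_{a,t})(1-v_{a,t})\ge\varphi(x_{a,t})e^{-3v_{a,t}/2}>0. \tag{B5}
$$

*Claim 2: $\sum_aW_{a,t}$ is an $\mathcal F_t$-supermartingale.*

The vector $\mu_t$ is feasible in Problem 1. The first-order condition at $p_t$ therefore gives

$$
\sum_aW_{a,t}\bar x_{a,t}=\sum_{a\text{ active}}W_{a,t}\gamma_a\theta_{a,t}'(\mu_t-p_t)\le0.
$$

Combine this with (5) and Claim 1.

*Claim 3: The process with $Z_{a,1}=1$ and $Z_{a,t+1}=Z_{a,t}\,\varphi(-x_{a,t})\exp(\bar x_{a,t}-v_{a,t}/2)$ is an $\mathcal F_t$-supermartingale.*

By Claim 1, $\mathbb E_t[\varphi(-x_{a,t})]\le1-\bar x_{a,t}+v_{a,t}/2\le\exp(-\bar x_{a,t}+v_{a,t}/2)$.

Claims 2 and 3 give $\mathbb E\sum_a(W_{a,T+1}+Z_{a,T+1})\le2J$. By Markov's inequality and (B4), with probability at least $1-\delta$, all of these variables are at most $e^L$. On that event, (B5) and $\varphi(x)\varphi(-x)\ge1$ give

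$$
\sum_t(\bar x_{a,t}-2v_{a,t})\le\log W_{a,T+1}+\log Z_{a,T+1}\le2L.
$$

Dividing by $\gamma_a$ proves the asserted inequality for sums over active dates.

On an inactive date, the Lipschitz bound gives $\sigma_t(\theta_{a,t})>h/(\kappa\gamma_a)$. Hence

$$
\theta_{a,t}'(\mu_t-p_t)\le2h\,\sigma_t(\theta_{a,t})\le2\kappa\gamma_a\sigma_t(\theta_{a,t})^2.
$$

Adding these dates completes the proof. ■

### B.3 Upper Bounds

Work on the event of Lemma 3. It covers all traders at once, so the indices and stakes below may depend on the sample. Put $\tau=\sqrt{\kappa L}\ge1$. For each grid point $i$, define

$$
P_i=\Big(\sum_td_{t,1}(q_{i,t}-p_t)^2\Big)^{1/2},\qquad E_i=\sqrt T\,D_1(q_i).
$$

By Assumption 2, each column of $B_t$ has $\|\cdot\|_t$-norm at most one. So $\|q_t(\eta)-q_t(\tilde\eta)\|_t\le\|\eta-\tilde\eta\|_1$. Rounding $\eta\in H$ toward zero gives a grid point within $1/T$ in $\|\cdot\|_1$. Each $d_{t,\lambda}$ is 1-Lipschitz, so rounding changes any root sum of squared distances by at most $1/\sqrt T$.

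Let $j$ minimize $E_j$. The zero model is on the grid, so

$$
D^\star\le h,\qquad E_j\le h\sqrt T,\qquad E_j\le\sqrt T\,D^\star+1/\sqrt T. \tag{B6}
$$

**Proof of Theorem 2.** Sum (B1) over dates. Apply Lemma 3 to free trader $j$ with stake $1/(8\kappa)$, using (B3). This gives

$$
T\,D_2(p)^2+\tfrac12P_j^2\le E_j^2+32\tau^2. \tag{B7}
$$

By (B6), $E_j^2\le T(D^\star)^2+2h+1$. Since $2h+1\le2\kappa\le2\tau^2$, the theorem follows. ■

**Proof of Theorem 1.** Let $i$ be the grid point obtained by rounding $\hat\eta$. Grid point $j$ is feasible in Problem 2, so $P_i\le P_j+1$. Put $S=2P_j+1$. Then $P_i^2-P_j^2\le S$. By (B3) and Minkowski's inequality,

$$
\sum_t\sigma_t(\theta_{ij,t})^2\le(P_i+P_j)^2\le S^2.
$$

Sum (B2) over dates and apply Lemma 3 to paired trader $(i,j)$. For every stake $\gamma$,

$$
T\,D_3(q_i)^2\le E_j^2+S+4\kappa\gamma S^2+4L/\gamma. \tag{B8}
$$

By (B7), $P_j\le\sqrt2E_j+8\tau$. Using (B6) and $h\le\tau/2$,

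$$
S\le2\sqrt2\,E_j+17\tau\le19\tau\sqrt T. \tag{B9}
$$

Let $\gamma^\star=\tau/(\kappa S)$. By (B9), $\gamma^\star\ge1/(32\kappa T)$, which is at least the smallest stake. There are two cases.

- If $\gamma^\star\le1/(8\kappa)$, some stake lies in $(\gamma^\star/2,\gamma^\star]$. At that stake, the last two terms of (B8) sum to $4\tau S(\gamma/\gamma^\star+\gamma^\star/\gamma)\le10\tau S$.
- Otherwise take $\gamma=1/(8\kappa)$. The two terms then sum to at most $4\tau S+32\tau^2$.

In both cases, (B8) and (B9) give

$$
T\,D_3(q_i)^2\le E_j^2+11\tau S+32\tau^2\le E_j^2+22\sqrt2\,\tau E_j+219\tau^2\le(E_j+16\tau)^2.
$$

Undoing the rounding and using (B6),

$$
\sqrt T\,D_3(\hat\eta)\le E_j+16\tau+1\le\sqrt T\,D^\star+18\tau.\qquad■
$$

### B.4 Lower Bounds

**Proof of Theorem 3.** Fix $c=1/4$ and $\pi\in(0,1/2)$, and put $g=c(1-2\pi)$. Let $\xi$ equal $2c(1-\pi)$ with probability $\pi$, and $-2c\pi$ otherwise. Call the first value *high*. Then $\mathbb E\xi=0$, $|\xi|\le1/2$ and $|\xi-g|=c$.

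Let $\xi_t^+$ and $\xi_t^-$ be copies of $\xi$. Let $\varepsilon_{1,t}\sim N(0,1-\operatorname{Var}\xi)$ and $\varepsilon_{2,t}\sim N(0,1)$. All these variables are independent. For $m\in(0,c]$, define

$$
r_{1,t+1}=\xi_t^+-\xi_t^-+\varepsilon_{1,t+1},\qquad r_{2,t+1}=m+\varepsilon_{2,t+1}.
$$

The half-spreads are $(c,0)$. Factors are $f_{t+1}=B'r_{t+1}$, for a constant matrix $B$ whose columns have length at most one.

In economy $\pm$, investors observe past returns and also see $\xi_t^\pm$ at date $t$. Then $\mu_t=(\pm\xi_t^\pm,m)'$, $\Sigma_t=I$ and $B_t=B$, so Assumptions 1 and 2 hold. The two economies generate the same data on the same probability space. Any procedure therefore gives the same output in both.

Write $D^\pm$ for the value of $D_\lambda$ at that output in economy $\pm$. Let $\hat\pi_\pm$ be the fraction of dates on which $\xi_t^\pm$ is high, so $\hat\pi_\pm\to\pi$ almost surely. For parts (a), (b) and (d), choose $\pi$ so that $\Delta=3-4\pi-\lambda>0$.

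*Part (a).* Let $m=c$, and let the columns of $B$ be $(g,c)'$ and $(-g,c)'$. In economy $\pm$, a unit loading on the column $(\pm g,c)'$ prices both assets within their spreads. So $D^\star=0$ in both economies.

The output implies expected returns $z(sg,c)'$ for some sign $s$ and some $z\in[-1,1]$. In economy $-s$, the error on asset 1 on a high date exceeds $\lambda c$ by at least

$$
2c(1-\pi)+zg-\lambda c\ge c\big(\Delta-(1-z)\big).
$$

The error on asset 2 is $c(1-z)$ at every date. Hence

$$
(D^{-s})^2\ge c^2(1-z)^2+\hat\pi_{-s}\,c^2\big(\Delta-(1-z)\big)_+^2\ge\tfrac12\hat\pi_{-s}\,c^2\Delta^2. \tag{B10}
$$

Thus $\max(D^+,D^-)\ge c\Delta\sqrt\pi/2$ with probability tending to one. The procedure cannot attain $(\lambda,A)$ in both economies.

*Part (b).* Take $K=1$ and $B=(g,m)'$, with $m$ small enough that $2Am<c\Delta\sqrt\pi$. In economy $+$, the loading $1$ gives $D^\star=0$. In economy $-$, the loading $-1$ gives $D^\star\le2m$.

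For reported loadings $\eta_t$, let $\zeta^2=T^{-1}\sum_t(\eta_t-1)^2$. Asset 2 gives $D^+\ge m\zeta$. Attaining $(\lambda,A)$ in economy $+$ therefore forces $\zeta\to0$ in probability.

In economy $-$, the constant loading $1$ has $D_\lambda\ge c\Delta\sqrt{\hat\pi_-}$. So

$$
D^-\ge c\Delta\sqrt{\hat\pi_-}-\zeta\ \to_p\ c\Delta\sqrt\pi>2Am\ge AD^\star,
$$

and the procedure fails in economy $-$.

*Part (c).* Use the economies of part (a), with $\pi$ chosen so that $2-2\pi-\lambda>0$. When $\xi_t^+$ and $\xi_t^-$ are both high, the two conditional means of asset 1 differ by $4c(1-\pi)$. On such a date, the distances of any $p_t$ in the two economies sum to at least $2c(2-2\pi-\lambda)$. These dates have limiting frequency $\pi^2$. By Minkowski's inequality, almost surely,

$$
\liminf_{T\to\infty}\,(D^++D^-)\ge2c\pi(2-2\pi-\lambda)>0.
$$

But $D^\star=0$ in both economies, so the procedure fails in one of them.

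*Part (d).* Let $n=T^3$, and let returns be i.i.d. Gaussian with identity covariance. Asset $l\le n$ has half-spread $c/\sqrt n$ and constant mean $\pm\xi_l/\sqrt n$, with the same sign for all $l$. Each $\xi_l$ is one of the two values of $\xi$. The last asset has mean $c$ and no spread. Factors are $B'r_{t+1}$, where $B$ has the two columns $(\pm g\mathbf 1'/\sqrt n,\,c)'$.

Every such economy satisfies Assumptions 1 and 2 and has $D^\star=0$. If the procedure omits the factor whose sign matches the economy, then (B10) holds, with $\hat\pi$ now the fraction of assets whose $\xi_l$ is high.

Draw the $\xi_l$ independently from the law of $\xi$, and let $\mathbb P_\pm$ be the resulting laws of the sample. Let $\mathbb P_0$ be the law when the first $n$ means are zero. Let $\tilde\xi$ be an independent copy of $\xi$. The Gaussian likelihood ratio gives

$$
1+\chi^2(\mathbb P_\pm\,\|\,\mathbb P_0)=\big(\mathbb E\,e^{T\xi\tilde\xi/n}\big)^n\le(1+T^2/n^2)^n\le e^{1/T}.
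$$

Here we used $\mathbb E[\xi\tilde\xi]=0$ and $e^x\le1+x+x^2$ for $|x|\le1$.

The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ therefore tends to zero. Averaged over the sign and the $\xi_l$, the procedure omits the matching factor with probability at least $1/2-o(1)$. Also, $\hat\pi\to\pi$ in probability. Hence, for each $T$, some economy in the class has $D_\lambda\ge c\Delta\sqrt\pi/2$ with probability at least $1/2-o(1)$. ■
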